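# A Randomized Ratio of Density Estimates Attains the Local Polynomial Rate in Probability for Every Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regression function can be estimated by dividing two density estimates, but the known bias corrections of this form need a smooth design density. We construct a randomized nonlinear density estimator for which the ratio needs no assumption on the design distribution. The numerator and denominator are computed separately and share only tuning parameters and a random seed. Suppose that the regression function is bounded away from zero with Hölder smoothness $s>1$, the conditional variance is bounded, and the design has covering dimension $d$ in $[0,1]^p$. When tuned to $s$ and $d$, the ratio has mean squared error $O(n^{-2s/(2s+d)})$ at a random design point, outside an event of probability $O(n^{-1/(2s+d)})$. For $d\le p-2$ we also find, up to logarithmic factors, the best trade-off between error and exceptional probability among all ratio estimators. In that case our exceptional probability is optimal, and if no exceptional event is allowed, no ratio estimator improves on the exponent of the regressogram.

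**Key Words:** Bias reduction, Density ratio, Design adaptivity, Exponential tilting, Minimax rate, Nonlinear smoother.

## 1 Introduction

Let $(x_1,y_1),\dots,(x_n,y_n)$ be independent copies of $(X,Y)$, where $X\in[0,1]^p$ has distribution $\mu$, $m(x)=E(Y\mid X=x)$ and $\sigma^2(x)=\mathrm{Var}(Y\mid X=x)$. The measures
$$\nu_1=\frac1n\sum_i y_i\delta_{x_i},\qquad \nu_0=\frac1n\sum_i\delta_{x_i}$$
estimate $m\mu$ and $\mu$. One way to estimate $m$ is to smooth each measure separately and divide:
$$\hat m(x)=\frac{N(x,\nu_1,\omega)}{D(x,\nu_0,\omega)}.\tag{1.1}$$
Here $N$ and $D$ are arbitrary measurable functions, $\omega$ is a random seed independent of the data, and $a/0=0$. We call (1.1) a *ratio estimator*. The form is a real restriction when $Y$ is binary, since $N$ then sees only the cases and $D$ sees no responses. The same restriction arises when two populations are compared through separately published density estimates.

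The Nadaraya–Watson estimator and the regressogram are ratio estimators. Yao (2012) took $N$ and $D$ to be the nonlinear density estimator of Chung and Lindsay (2011), and obtained a bias of order $h^4$ at bandwidth $h$. His result assumes five derivatives of the design density. He noted that the bias depends on that density and has order $h$ at a boundary. Local polynomial regression has neither defect (Fan, 1992; Fan and Gijbels, 1996), but it is not of the form (1.1). It is commonly argued that such defects are the price of estimating two densities when only their ratio is smooth (Vapnik, 1998; Sugiyama, Suzuki, and Kanamori, 2012).

In this paper, we show that the defects can be removed within the class (1.1). For a smooth positive $m$ and bounded conditional variance, our ratio satisfies the error bound of local polynomial regression outside an event whose probability, at the optimal bandwidth, is of order $h$. This holds for every $\mu$, which may be rough, singular or atomic, with unknown support. We then prove that the exceptional event is the true price of the ratio form, for designs whose dimension is at most $p-2$.

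For density ratios of smoothness at most one, optimal rates without matching smoothness of the densities are available; see Kpotufe (2017) and Lin, Ding, and Han (2023). Higher smoothness has been exploited by methods that process the two samples jointly, such as those of Nguyen, Wainwright, and Jordan (2010) and Holzmann and Meister (2026). Yoon et al. (2023) reduce the bias of a kernel ratio with a common weight, which is computed from derivatives of both densities. Goldberg (2006) formalized the separate processing of classes in classification, and Long, Servedio, and Simon (2007) constructed a problem on which it fails.

Our construction uses three existing ideas. Reweighting a sample to meet moment constraints appears in Hall and Presnell (1999), and Jeon and Lin (2006) estimate densities with a related exponential criterion. Ridging of local polynomials is due to Seifert and Gasser (1996). Reaching agreement through a shared random list is the device of Broder (1997); see also Impagliazzo et al. (2022).

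The estimator and its pointwise properties are in Section 2, and the minimax results are in Section 3. Section 4 lists what remains open. The conditions and proofs are in the appendix.

## 2 New ratio estimator

Fix $x\in[0,1]^p$, a kernel $K$ and a bandwidth $h$, and write $u=(z-x)/h$. Let $\phi(u)\in\mathbb R^k$ list the monomials in $u$ of degrees $1,\dots,\lceil s\rceil-1$. For a finite signed measure $\nu$, put
$$S_\nu(\theta)=h^{-p}\int K(u)e^{\theta\cdot\phi(u)}\,d\nu(z),\qquad \Psi_\nu(\theta)=\log S_\nu(\theta)+\frac\lambda2|\theta|^2,$$
where $\lambda$ is a ridge parameter. Given a radius $\tau$ and a *target* $t\in\mathbb R^k$, let
$$\theta_\nu(t)=\mathop{\rm argmin}_{|\theta|\le2\tau}\{\Psi_\nu(\theta)-\theta\cdot t\},\tag{2.1}$$
with ties broken lexicographically. Apart from the ridge term and the constraint, $\theta_\nu(t)$ is the exponential tilt that moves the local moments of $\nu$ to $t$.

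The seed $\omega=(t_1,t_2,\dots)$ is a list of independent targets, uniform on the ball of radius $\sqrt k+2$ about the origin. Let $t_\nu$ be the first target in the list with $|\theta_\nu(t)|\le\tau$. Define
$$T_\nu(x)=S_\nu\{\theta_\nu(t_\nu)\},\qquad \hat m(x)=\frac{T_{\nu_1}(x)}{T_{\nu_0}(x)}.\tag{2.2}$$
We set $T_\nu(x)=0$ if $S_\nu$ is not positive throughout $|\theta|\le2\tau$, or if no target is accepted. Otherwise $T_{\nu_0}(x)$ is within a factor $e^{\sqrt k\tau}$ of the usual kernel density estimate.

To see why the bias cancels, ignore the ridge and the sampling error, and suppose that $m(z)=m(x)e^{\beta\cdot\phi(u)}$ in the window. The tilts that carry $\mu$ and $m\mu$ to a common target then differ by exactly $\beta$, so the ratio equals $m(x)$ whatever $\mu$ is. No single target can be reached from every design. However, $\beta=O(h)$, so the two measures can reach nearly the same targets, and they usually stop at the same place in the list.

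Let $n_x=n\int K(u)\,d\mu(z)$ be the local sample size. Let $\pi$ be the distribution of $u$ under the probability measure proportional to $K(u)\,d\mu(z)$, and put
$$\bar\phi=E_\pi\phi,\qquad V=\mathrm{Cov}_\pi(\phi)+\lambda I,\qquad \Lambda_x=1+\bar\phi^{T}V^{-1}\bar\phi .$$
Thus $\Lambda_x$ is the leverage of $x$ in a ridged local polynomial fit. We write $E[Z;\Omega]=E(Z1_\Omega)$.

**Theorem 2.1.** *Assume conditions A1–A3 in the appendix ($m$ bounded away from zero and Hölder of order $s>1$, bounded conditional second moments, compactly supported kernel). Let $h,\tau\in(0,1]$ and $h^{2s-2}\le\lambda\le1$. For every design $\mu$ and every $x$ with $n_x>0$, there is an event $\Omega_x$ such that*
$$P(\Omega_x^c)\le\frac C\tau\Big\{h+\frac1{\sqrt{\lambda n_x}}\Big\},\qquad E\big[\{\hat m(x)-m(x)\}^2;\Omega_x\big]\le C\Lambda_x\Big(\lambda h^2+\frac1{n_x}\Big).\tag{2.3}$$
*The constant $C$ depends only on $p$, $s$, $K$ and the constant $L$ in the conditions.*

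With $\lambda=h^{2s-2}$, the second bound is $C\Lambda_x(h^{2s}+n_x^{-1})$, the familiar bound for local polynomial regression. We show in the appendix that $\int\Lambda_x\,d\mu(x)\le C$ for every $\mu$. If $\tau\to0$, the asymptotic variances agree as well.

**Theorem 2.2.** *Let $s\ge2$ be an integer and assume A1–A4. In particular, $\pi$ converges weakly as $h\to0$ to a law $\pi_0$ under which $\phi$ has mean $\bar\phi_0$ and nonsingular covariance $V_0$. Let $h\to0$ with $n_xh^{2s}$ bounded away from $0$ and $\infty$, and take $\lambda=h^{2s-2}$ and $\tau=\sqrt h$. Then*
$$\sqrt{n_x}\,\{\hat m(x)-m(x)-h^sB\}\ \xrightarrow{d}\ \mathcal N\Big(0,\ \sigma^2(x)\int KW^2\,d\pi_0\Big),$$
*where $W(u)=1-\bar\phi_0^TV_0^{-1}\{\phi(u)-\bar\phi_0\}$ and*
$$B=m(x)\sum_{|\gamma|=s}\frac{\partial^\gamma\log m(x)}{\gamma!}\int u^\gamma W\,d\pi_0 .$$

For example, let $p=1$ and $s=4$, and let the design density be merely continuous and positive at an interior point $x$. Then $KW$ is the equivalent kernel of the local cubic fit. The bias is
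$$\frac{h^4}{24}\,m(x)(\log m)^{(4)}(x)\int u^4K(u)W(u)\,du,$$
which does not involve the design. As in Yao (2012), a regression function that changes sign can first be made positive by adding a constant to the responses.

**Boundary properties.** Neither theorem requires $x$ to be an interior point. At an endpoint of the support where the density has a positive one-sided limit, $\pi_0$ is the kernel restricted to a half-line, and the bias remains of order $h^s$. The location of the endpoint need not be known.

**Regular designs.** If the design density is bounded above and below on the whole cube, both the seed and the exceptional event can be dropped.

**Theorem 2.3.** *Assume A1–A3, and let $\mu$ have a measurable density between $1/L$ and $L$ on $[0,1]^p$. In (2.2), take $\lambda=0$, let $\tau$ be a sufficiently large constant, and replace $t_\nu$ by the fixed target*
$$t^\circ=\int_{[0,1]^p}K(u)\phi(u)\,dz\Big/\int_{[0,1]^p}K(u)\,dz .$$
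*For $h\le1$, the resulting ratio, truncated to $[0,L]$, satisfies*
$$\sup_xE\{\hat m(x)-m(x)\}^2\le C\{h^{2s}+(nh^p)^{-1}\}.$$

**Two samples.** Theorems 2.1, 2.3 and 3.1(a) also hold when $m$ is a density ratio and $\nu_0,\nu_1$ are the empirical measures of samples of size $n$ from $\mu$ and $m\mu$. The sampling model enters the analysis of (2.2) only through the moment bound (5.2), which is unchanged.

**Computational issue.** For nonnegative responses, (2.1) is a convex problem in $k$ variables. On the event $\eta\le c\tau$ in the proof of Theorem 2.1, the expected number of targets examined is at most $C/(\tau^k\det V)$.

## 3 Optimality among ratio estimators

For $0<d\le p$, let $\mathcal P_d$ be the class of laws of $(X,Y)$ that satisfy A1 and A2 and whose design support can be covered by $Lt^{-d}$ balls of radius $t$, for every $t\in(0,1]$. For $d=p$ and large $L$, every design is allowed.

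Let $X$ now be a new draw from $\mu$. The risk with exceptional probability $\alpha$ is
$$R_\alpha(\hat m)=\inf\Big\{E\big[\{\hat m(X)-m(X)\}^2;\Omega\big]:P(\Omega^c)\le\alpha\Big\},$$
where $\Omega$ may depend on the data, the seed and $X$. Thus $R_0$ is the mean integrated squared error. Let $R_\alpha^*$ be the infimum of $\sup_{\mathcal P_d}R_\alpha(\hat m)$ over all ratio estimators (1.1).

**Theorem 3.1.** *Let $s>1$ and $0\le\alpha\le1/8$. Let $h_\alpha$ be the point of the interval $[n^{-1/(2+d)},\,n^{-1/(2s+d)}]$ nearest to $\alpha$.*

*(a) For every $0<d\le p$,*
$$R^*_\alpha\le\frac{C}{nh_\alpha^d}.$$

*(b) Suppose that $0<d<p-2+2^{1-p}$, which holds in particular when $0<d\le p-2$, and that $L$ is sufficiently large. Then, for all large $n$,*
$$R^*_\alpha\ge\frac{(\log n)^{-C}}{nh_\alpha^d}.$$

*The constants and the threshold for $n$ do not depend on $\alpha$.*

Under the conditions of (b), and up to logarithmic factors,
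$$R_\alpha^*\asymp\begin{cases}n^{-2s/(2s+d)},&\alpha\ge n^{-1/(2s+d)},\\[2pt] 1/(n\alpha^d),& n^{-1/(2+d)}\le\alpha\le n^{-1/(2s+d)},\\[2pt] n^{-2/(2+d)},&\alpha\le n^{-1/(2+d)}.\end{cases}$$
The first line is the usual minimax rate in dimension $d$ (Stone, 1982). Estimator (2.2) attains the first two lines, with the regressogram taking over when $\alpha=O(n^{-1/(2+d)})$.

In the last two lines, the lower bound uses only binary responses that follow a linear logistic model. So if no exceptional event is allowed, a ratio estimator cannot exploit smoothness beyond Lipschitz continuity uniformly over these designs, even when $m$ is parametric.

## 4 Discussion

The new estimator matches local polynomial regression; it does not improve on it. Its significance is that this accuracy is possible although the numerator and denominator never see each other's input.

Three questions remain open. First, we have no matching lower bound for $d\ge p-2+2^{1-p}$, which includes the univariate model. A smaller exceptional probability may be possible there. Second, our tuning uses $s$ and $d$. A bandwidth selected from both inputs takes the estimator outside (1.1), and none of our bounds covers that case. Third, the estimate can jump as $x$ moves and the accepted target changes, and we have not studied its practical performance.

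## 5 Appendix: Proofs

We use the following conditions, in which $s>1$ and $L\ge1$ are fixed.

(A1) On $[0,1]^p$ we have $1/L\le m\le L$. The derivatives of $m$ up to order $\lceil s\rceil-1$ are bounded by $L$, and those of that order are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$.

(A2) $E(Y^2\mid X)\le L^2$.

(A3) $K$ is a bounded probability density that vanishes for $|u|>1$ and is bounded away from zero for $|u|\le1/2$.

(A4) The law of $(X,Y)$ and the point $x$ are fixed. The kernel $K$ and the derivatives of $m$ of order $s$ are continuous, $\sigma^2$ is continuous at $x$, and $E(|Y|^3\mid X)$ is bounded. As $h\to0$, $\pi$ converges weakly to a law $\pi_0$ with $\mathrm{Cov}_{\pi_0}(\phi)$ nonsingular.

The positive constants $c$ and $C$ may change from line to line.

### Proof of Theorem 2.1

*Step 1: Uniform approximation.* Write $|a|_V=|V^{1/2}a|$ and $|a|_*=|V^{-1/2}a|$. Put
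$$\Gamma(\theta)=\log E_\pi e^{\theta\cdot\phi},\qquad\Psi(\theta)=\Gamma(\theta)+\lambda|\theta|^2/2 .$$
The tilt of $\pi$ by $\theta$ has density between $e^{-C|\theta|}$ and $e^{C|\theta|}$ relative to $\pi$. Also $E_\pi|\phi-\bar\phi|_*^2\le k$. Hence, for $|\theta|\le3$,
$$e^{-C|\theta|}V\preceq\nabla^2\Psi(\theta)\preceq e^{C|\theta|}V,\qquad|\nabla\Gamma(\theta)-\bar\phi|_*\le C|\theta|.\tag{5.1}$$

By A1, within the window,
$$\log m(z)=\log m(x)+\beta\cdot\phi(u)+R(u),\qquad|\beta|\le Ch,\quad|R|\le Ch^s.$$
Set $\beta_0=0$, $\beta_1=\beta$, $y_{0i}=1$, $y_{1i}=y_i/m(x)$ and $u_i=(x_i-x)/h$. Let $v=(1,V^{-1/2}(\phi-\bar\phi))$, so that $E_\pi|v|^2\le k+1$. For $j=0,1$, define
$$H_j(\theta)=\frac1{n_x}\sum_iK(u_i)\,y_{ji}\,e^{(\theta-\beta_j)\cdot\phi(u_i)}v(u_i),\qquad H(\theta)=E_\pi(e^{\theta\cdot\phi}v),$$
and
$$\Delta=\sqrt\lambda\,h+\max_j\sup_{|\theta|\le3}\big\{|H_j-H|+|\nabla(H_j-H)|\big\}.$$
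We claim that
$$E\Delta^2\le C(\lambda h^2+h^{2s}+n_x^{-1}).\tag{5.2}$$

Indeed, $EH_0=H$ and $EH_1=E_\pi(e^{\theta\cdot\phi+R}v)$, so the means contribute $O(h^s)$ to $\Delta$. For the centered parts, expand
$$e^{(\theta-\beta_j)\cdot\phi}=\sum_\gamma(\theta-\beta_j)^\gamma\phi^\gamma/\gamma!.$$
Since $|\phi^\gamma|\le1$ in the window, each vector $n_x^{-1}\sum_iK(u_i)y_{ji}\phi(u_i)^\gamma v(u_i)$ has total variance at most $CE_\pi|v|^2/n_x$. Summing the series and its derivative with Minkowski's inequality proves (5.2).

Put $\eta=\Delta/\sqrt\lambda$, so that $\eta\ge h$ and $\eta\ge\Delta$. We work on the event $\eta\le c\tau$, with $c$ small. There $|\beta|\le\tau$, and the first coordinate of $H_j$ is bounded away from zero for $|\theta|\le3$. Let $\Gamma_j$ be its logarithm. The vector $V^{-1/2}(\nabla\Gamma_j-\bar\phi)$ consists of the remaining coordinates of $H_j$ divided by the first. Therefore
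$$|\Gamma_j-\Gamma|+|\nabla\Gamma_j-\nabla\Gamma|_*\le C\Delta\qquad(|\theta|\le3).\tag{5.3}$$
Now $\log S_{\nu_j}(\theta)$ differs from $\Gamma_j(\theta+\beta_j)$ by a constant, and $|\lambda\beta|_*\le\sqrt\lambda|\beta|\le C\Delta$. It follows that
$$|\nabla\Psi_{\nu_j}(\theta)-\nabla\Psi(\theta+\beta_j)|_*\le C\Delta\qquad(|\theta|\le2\tau).\tag{5.4}$$

*Step 2: The acceptable targets.* Let
$$A_j=\{t:|\theta_{\nu_j}(t)|\le\tau\},\qquad\mathcal E_a=\{\nabla\Psi(\vartheta):|\vartheta|\le a\}.$$
We show that, for a constant $C_0$,
$$\mathcal E_{\tau-C_0\eta}\subset A_j\subset\mathcal E_{\tau+C_0\eta},\qquad j=0,1.\tag{5.5}$$

Let $t=\nabla\Psi(\vartheta)$ with $|\vartheta|\le\tau$. Put $\theta=\theta_{\nu_j}(t)$ and $e=\theta+\beta_j-\vartheta$. The point $\vartheta-\beta_j$ is feasible in (2.1), so the first-order condition gives $\{\nabla\Psi_{\nu_j}(\theta)-t\}\cdot e\le0$. This does not require $\Psi_{\nu_j}$ to be convex. By (5.1) and (5.4), $c|e|_V^2\le C\Delta|e|_V$. Thus
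$$|\theta_{\nu_j}(t)+\beta_j-\vartheta|_V\le C\Delta.\tag{5.6}$$
As $V\succeq\lambda I$, we get $|\theta_{\nu_j}(t)-\vartheta|\le C\eta$. This gives the first inclusion.

Conversely, let $t\in A_j$. Then $\theta=\theta_{\nu_j}(t)$ is an interior minimizer, so $t=\nabla\Psi_{\nu_j}(\theta)$. Let $\vartheta$ minimize $\Psi(\vartheta)-\vartheta\cdot t$ over $|\vartheta|\le3$. Apply its first-order condition in the direction of the feasible point $\theta+\beta_j$. By (5.1) and (5.4), we again obtain $|\theta+\beta_j-\vartheta|_V\le C\Delta$. Hence $|\vartheta|\le\tau+C\eta<3$, so $t=\nabla\Psi(\vartheta)$. This gives the second inclusion.

*Step 3: Agreement.* We may assume $C_0\eta\le\tau/2$. By (5.1), the injective map $\nabla\Psi$ has Jacobian between $c\det V$ and $C\det V$ on $|\vartheta|\le3$. Hence
$$\frac{\mathrm{vol}(\mathcal E_{\tau+C_0\eta}\setminus\mathcal E_{\tau-C_0\eta})}{\mathrm{vol}(\mathcal E_{\tau+C_0\eta})}\le\frac{C\eta}\tau .$$
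The set $\mathcal E_{\tau+C_0\eta}$ lies in the ball from which the targets are drawn. Given the data, the first target that falls in this set is uniform on it.

Let $\Omega_x$ be the event that $\eta\le c\tau$ and this target lies in $\mathcal E_{\tau-C_0\eta}$. By (5.5), it then equals both $t_{\nu_0}$ and $t_{\nu_1}$. The volume bound and Markov's inequality give $P(\Omega_x^c)\le CE\eta/\tau$. Since $h^{2s}\le\lambda h^2$, (5.2) yields the first bound in (2.3).

*Step 4: The ratio.* On $\Omega_x$, let $t$ be the common target and $a_j=\theta_{\nu_j}(t)+\beta_j$. Then
$$\log\{\hat m(x)/m(x)\}=\Gamma_1(a_1)-\Gamma_0(a_0).\tag{5.7}$$
By (5.6), $|a_1-a_0|_V\le C\Delta$. By (5.1), $|\nabla\Gamma|_*\le C\sqrt{\Lambda_x}$. Together with (5.3), these bound the absolute value of (5.7) by $C\sqrt{\Lambda_x}\Delta$. This quantity is at most $C$, because $\Lambda_x\le1+k/\lambda$ and $\eta\le c$. Therefore $|\hat m(x)-m(x)|\le C\sqrt{\Lambda_x}\Delta$ on $\Omega_x$, and (5.2) completes the proof. ∎

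### Proof of Theorem 2.2

Here $P(\Omega_x)\to1$, $\Delta=O_p(h^s)$ and $V\to V_0$. On $\Omega_x$ we have $|a_j|\le2\tau\to0$ and $a_1-a_0=O_p(h^s)$. Also $H(a_j)\to(1,0)$, and
$$(H_j-H)(a_j)=(H_j-H)(0)+O(\tau\Delta).$$
Write $H_1(0)-H_0(0)=(Z_1,Z_2)$, with $Z_1$ scalar. The two minimizers are interior and have the same target, so
$$\nabla\Gamma_1(a_1)+\lambda(a_1-\beta)=\nabla\Gamma_0(a_0)+\lambda a_0 .$$
Since $\lambda\beta=o(h^s)$, linearizing gives $a_1-a_0=-V^{-1/2}Z_2+o_p(h^s)$. By (5.7),
$$\begin{aligned}\log\frac{\hat m(x)}{m(x)}&=Z_1-\bar\phi^TV^{-1/2}Z_2+o_p(h^s)\\&=\frac1{n_x}\sum_iK(u_i)W_h(u_i)\Big\{\frac{y_ie^{-\beta\cdot\phi(u_i)}}{m(x)}-1\Big\}+o_p(h^s),\end{aligned}$$
where $W_h=1-\bar\phi^TV^{-1}(\phi-\bar\phi)$ tends to $W$ uniformly on the unit ball.

The leading term has mean
$$E_\pi\{W_h(e^R-1)\}=h^sB/m(x)+o(h^s)$$
and variance
$$n_x^{-1}\Big\{\frac{\sigma^2(x)}{m^2(x)}\int KW^2d\pi_0+o(1)\Big\}.$$
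The third absolute moments of its summands add up to $O(n_x^{-2})$. Lyapunov's theorem and the delta method give the result. ∎

### Proof of Theorem 2.3

In the variable $u$, the window contains an orthant of the ball of radius $1/2$. Hence $n_x\ge cnh^p$, $V\succeq cI$ and $\Lambda_x\le C$.

Let $\pi^\circ$ be the version of $\pi$ for the uniform design. Then $\pi\ge c\pi^\circ$ and $E_{\pi^\circ}\phi=t^\circ$. Using $e^a\ge\max(a,0)$ and the equivalence of norms on polynomials,
$$e^{\Psi(\theta)-\theta\cdot t^\circ}\ge cE_{\pi^\circ}|\theta\cdot(\phi-t^\circ)|\ge c|\theta|.$$
The left side equals one at $\theta=0$. So it has a minimizer $\vartheta$ with $|\vartheta|\le C$, and $\nabla\Psi(\vartheta)=t^\circ$.

Choose a constant $\tau\ge1$ that exceeds the bounds for $|\vartheta|$ and $|\beta|$. Repeat Step 1 with the radius $3$ replaced by $3\tau$. On the event $\Delta\le c$, the derivations of (5.3), (5.4), (5.6) and (5.7) apply unchanged, and they give $|\hat m(x)-m(x)|\le C\Delta$. The complementary event has probability at most $CE\Delta^2$, and the truncated error is at most $L$. Now use (5.2). ∎

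### Proof of Theorem 3.1(a)

Partition $\mathbb R^p$ into cubes $Q$ of diameter $h/2$. At most $Ch^{-d}$ of them have $\mu(Q)>0$.

For a polynomial $g$ of degree less than $s$, let $|g|_x$ be the Euclidean norm of its nonconstant coefficients in the variable $(z-x)/h$. The Cauchy–Schwarz inequality gives
$$\Lambda_x=\sup_g\frac{g(x)^2}{E_\pi g(x+hu)^2+\lambda|g|_x^2}.$$
For $x\in Q$, the seminorm $|g|_x$ is comparable to its value $|g|_Q$ at the center of $Q$. By A3, $n_x$ times the denominator is therefore at least $cn$ times the quadratic form
$$\int_Qg^2d\mu+\lambda\mu(Q)|g|_Q^2 .$$
Let $g_0,\dots,g_k$ be orthonormal for this form. Then $\Lambda_x/n_x\le Cn^{-1}\sum_jg_j(x)^2$ on $Q$, so $\int_Q(\Lambda_x/n_x)\,d\mu\le C/n$.

Moreover, $n_x\le Cn\mu(Q^*)$ on $Q$, where the $h$-neighborhoods $Q^*$ of the cubes have bounded overlap. Summing over $Q$ gives
$$\int\Lambda_x\,d\mu\le C,\qquad\int\frac{\Lambda_x}{n_x}\,d\mu\le\frac C{nh^d}.\tag{5.8}$$

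For $n^{-1/(2+d)}\le h\le n^{-1/(2s+d)}$, take $\tau=1$ and $\lambda=1/(nh^{d+2})$, which lies in $[h^{2s-2},1]$. Integrating (2.3), and using (5.8) and $\Lambda_x\ge1$, we obtain
$$P(\Omega_X^c)\le C_1h,\qquad E\big[\{\hat m(X)-m(X)\}^2;\Omega_X\big]\le C/(nh^d),$$
for a constant $C_1\ge1$. If $\alpha\ge C_1n^{-1/(2+d)}$, choose $h=\min\{\alpha/C_1,n^{-1/(2s+d)}\}$.

Otherwise use the regressogram $\nu_1(Q)/\nu_0(Q)$ with $h=n^{-1/(2+d)}$. On a cube containing $n_Q$ observations, its conditional mean squared error is at most $C\{h^2+(1+n_Q)^{-1}\}$. Since $E(1+n_Q)^{-1}\le1/\{n\mu(Q)\}$, its risk $R_0$ is at most $Cn^{-2/(2+d)}$. With two samples, use $\{n\nu_1(Q)+1\}/\{n\nu_0(Q)+1\}$; binomial moment bounds give the same order of risk. ∎

### Proof of Theorem 3.1(b)

We construct a finite set in which every point can be isolated by a sequence of linear tilts. An accurate ratio estimator must track these tilts. This forces its numerator to estimate the design mass of each point, and that has a cost in variance.

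Put $\kappa_j=j-2+2^{1-j}$. Then $\kappa_1=0$ and $\kappa_j=(j-1+\kappa_{j-1})/2$. Given a sequence of nested partitions, a *child* of a block is a block of the next partition contained in it.

**Lemma 5.1.** *For any $R,\gamma>0$, a ball of radius $R$ in $\mathbb R^j$ contains a nonempty finite set $Z$ with $|Z|\ge c_j(R/\gamma)^{\kappa_j}$ and the following property. There are nested partitions leading from $\{Z\}$ to singletons in $j-1$ steps. For each child $I'$ of a block $I$, there is a unit vector $e$ such that $e\cdot z$ is constant on $I'$ and smaller by at least $\gamma$ on $I\setminus I'$.*

*Proof.* If $j=1$ or $R\le8\gamma$, one point suffices. Otherwise center the ball at the origin and put $\xi=(8\gamma/R)^{1/2}$. Choose at least $c\xi^{-(j-1)}$ unit vectors at mutual distances at least $\xi$. To each such vector $e$, attach the disc
$$D_e=\{Re/2+w:\ w\perp e,\ |w|\le R\xi/8\}.$$
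On $D_e$ we have $e\cdot z=R/2$. On $D_{e'}$, with $t=|e-e'|\ge\xi$,
$$e\cdot z\le\frac R2-\frac{Rt^2}4+\frac{tR\xi}8\le\frac R2-\gamma .$$
The discs define the first partition. Apply the induction hypothesis within each disc, which has dimension $j-1$ and radius $(R\gamma/8)^{1/2}$. The recursion for $\kappa_j$ gives the count. ∎

*Step 1: The support.* Let $b=\lceil(\log n)^A\rceil$, where $A(\kappa_p/d-1)>\kappa_p$. Put $r=b^{-1/d}$ and $\gamma=2r(1+2\log n)$. For large $n$ we have $r\le1/2$, and Lemma 5.1 supplies at least $b$ points in the ball of radius $1/2$ about the origin of $\mathbb R^p$. Keep exactly $b$ of them and call this set $Z$. With $z_0$ the center of the unit cube and $J\ge1$, put
$$\mathcal S=\Big\{z_0+\sum_{j=1}^Jr^jz_j:\ z_j\in Z\Big\}.$$
The terms after the $j$th have a sum of norm at most $r^{j+1}$. So $\mathcal S$ lies in the unit cube and is covered by $b^j=r^{-jd}$ balls of radius $r^{j+1}$, for every $j\ge0$. Every design on $\mathcal S$ is therefore allowed in $\mathcal P_d$.

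Refine $\mathcal S$ by applying the partitions of $Z$ to $z_1$, then to $z_2$, and so on. This reaches singletons in at most $pJ$ steps. Each child $I'$ contains at least a fraction $1/b$ of its parent $I$.

For a step involving $z_j$, take $\ell(z)=e\cdot z/(2r^{j+1})$ plus a suitable constant. By the choice of $\gamma$,
$$0\le\ell\le1\ \text{ on }I',\qquad\ell\le-2\log n\ \text{ on }I\setminus I',\qquad|\nabla\ell|\le r^{-J-1}.\tag{5.9}$$
In particular, $\mathcal S$ has $M=r^{-Jd}$ distinct points, at mutual distances at least $r^{J+1}$.

*Step 2: Large $\alpha$.* Suppose that $\alpha>n^{-1/(2s+d)}=h_\alpha$. Take the largest $J$ with $r^{J+1}\ge h_\alpha$. Then $(\log n)^{-C}h_\alpha^{-d}\le M\le h_\alpha^{-d}$.

We use Assouad's method (Tsybakov, 2009). Let $\mu$ be uniform on $\mathcal S$ and let $Y$ be binary. Let $m$ be $1/2$ plus disjoint smooth bumps of radius $h_\alpha/2$ and heights $\pm c\sqrt{M/n}$, centered at the points of $\mathcal S$. Since $\sqrt{M/n}\le h_\alpha^s$, condition A1 holds.

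Changing one sign changes the law of the data by at most $Cc^2$ in Kullback–Leibler divergence. For small $c$, the total variation distance is thus at most $1/2$. Averaging over the signs shows that, for some choice of them, $|\hat m(X)-m(X)|\ge c\sqrt{M/n}$ with probability at least $1/4$. Hence $R_\alpha\ge c^2M/(8n)$, as required.

From now on $\alpha\le n^{-1/(2s+d)}$, and we write $a=h_\alpha$, so that $a\ge\alpha$. Take the largest $J$ with $r^{J+1}\ge ab(\log n)^2$. For large $n$,
$$1\le J\le C\log n,\qquad M\ge(\log n)^{-C}a^{-d}.$$
Consider binary responses with $m=e^\ell/(1+e^\ell)$, where $\ell$ is affine and $|\ell|\le1/2$ on the cube. These satisfy A1 and A2 when $L$ is large.

Suppose that a ratio estimator has $R_\alpha<\epsilon^2$ for all such models and all designs on $\mathcal S$, where $1/n\le\epsilon\le n^{-1/(2+d)}$. We show that
$$\epsilon^2\ge cM/n.\tag{5.10}$$
This suffices, because $1/(na^d)$ lies between $1/n$ and $n^{-2/(2+d)}$.

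*Step 3: Consequences of accuracy.* Put $\eta=\epsilon/a\le1$ and $\rho(t)=\min(1,|t|/\eta)$. The function $\rho$ is subadditive. Set $\log0=0$. Since $0.37<m<0.63$, considering separately whether $|\hat m-m|\le1/10$ gives
$$\rho(\log|N|-\log|D|-\log m)\le10|\hat m-m|/\eta .$$
At $X$, the left side therefore has expectation at most $\alpha+10\epsilon/\eta\le11a$.

Replacing every $y_i$ by $1-y_i$ changes $\ell$ to $-\ell$ and leaves $D$ unchanged. Let $U_x$ and $U_x'$ be the values of $\log|N|$ at $x$ computed from the cases and from the controls, respectively. Combining the two bounds eliminates $D$:
$$E\rho\{U_X-U_X'-\ell(X)\}\le22a.\tag{5.11}$$

Let $P$ and $P'=e^\ell P$ both be probability measures on $\mathcal S$, and take $\mu=(P+P')/2$. The responses are then independent fair coins. Let $\bar\omega$ consist of $\omega$ and the responses; its law does not depend on $P$ or $P'$. Given $\bar\omega$, the cases and controls are independent samples from $P'$ and $P$.

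Let $F_x(P)$ be the smallest conditional median of $U_x'$ given $\bar\omega$, when the controls come from $P$. Define
$$w_x(P)=E_P[\rho\{U_x-F_x(P)\}\mid\bar\omega],\qquad G_x(P)=F_x(P)-\log P(x),$$
where $E_P$ means that the cases come from $P$. For a family $\xi=(\xi_x)$ of functions of $\bar\omega$, put $\|\xi\|_P=E\sum_xP(x)\rho(\xi_x)$. This functional satisfies the triangle inequality.

If $U$ and $U'$ are independent and $F$ is a median of $U'$, then $E\rho(U-F)\le2E\rho(U-U')$. Apply this conditionally on $\bar\omega$ in (5.11). Taking $\ell=0$ gives
$$E\sum_xP(x)w_x(P)\le Ca.\tag{5.12}$$
For general $\ell$,
$$\rho\{F_x(P')-F_x(P)-\ell(x)\}\le w_x(P')+E_{P'}[\rho\{U_x-F_x(P)-\ell(x)\}\mid\bar\omega].$$
The measures $P$, $P'$ and $\mu$ are comparable, so (5.11) and (5.12) imply
$$\|G(P')-G(P)\|_P\le Ca.\tag{5.13}$$

Finally, let $P$ and $Q$ be any laws on $\mathcal S$ whose $n$-fold products are within $1/2$ in total variation. Integrating the triangle inequality against the common part of the two laws of the cases gives
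$$\rho\{F_x(P)-F_x(Q)\}\le2\{w_x(P)+w_x(Q)\}.\tag{5.14}$$

*Step 4: Isolating the points.* Let all masses of $P$ lie in $[1/(2M),3/(2M)]$. Write $P_I$ for $P$ conditioned on $I$. Take a child $I'$ of $I$, so that $P_I(I')\ge1/(3b)$, and let $\ell$ be as in (5.9).

Tilt both $P_I$ and $P_{I'}$ by $e^{t\ell}$ and normalize, letting $t$ increase from $0$ to $1$. Call the endpoints $Q$ and $Q'$. Since $\ell\le1$ on $I$ and $\ell\ge0$ on $I'$, every measure on either path dominates $P_{I'}/(9b)$.

Each path splits into at most $Cr^{-J-1}$ tilts whose exponents oscillate by at most $1/2$ on the cube. After normalization, each exponent vanishes somewhere on the cube and so is bounded by $1/2$. Thus (5.13) applies to every step, and
$$\|G(P_I)-G(Q)\|_{P_{I'}}+\|G(P_{I'})-G(Q')\|_{P_{I'}}\le Cbr^{-J-1}a .$$

The measure $Q'$ is $Q$ conditioned on $I'$, and
$$\zeta=Q(I\setminus I')\le3b/n^2\le1/(2n).$$
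Hence (5.14) applies to $Q$ and $Q'$. On $I'$, their log masses differ by $\log(1-\zeta)$, and $\rho\{\log(1-\zeta)\}\le2\zeta/\eta\le a$. With (5.12), this gives $\|G(Q)-G(Q')\|_{P_{I'}}\le Cba$. Consequently
$$\|G(P_I)-G(P_{I'})\|_{P_{I'}}\le Cbr^{-J-1}a .$$

Multiply by $P(I')$, and sum over the blocks and over the at most $pJ$ refinement steps. With $G_x^\circ=F_x(\delta_x)$, which does not depend on $P$, we obtain
$$\|G(P)-G^\circ\|_P\le CJbr^{-J-1}a\le C/\log n.\tag{5.15}$$

*Step 5: The variance cost.* Form $\lfloor M/2\rfloor$ disjoint pairs $(z_i,z_i')$ in $\mathcal S$. Let $P_\theta$ give the points of the $i$th pair the masses $(1+\theta_i)/M$ and $(1-\theta_i)/M$, and give any unpaired point the mass $1/M$. Draw the $\theta_i$ independently and uniformly from a grid of $q+1$ equally spaced points running from $-\eta/2$ to $\eta/2$, where $q=\lceil2\eta\sqrt{n/M}\rceil$.

Moving one coordinate by one grid step changes $P_\theta$ by a squared Hellinger distance of at most $\eta^2/(Mq^2)\le1/(4n)$. So (5.14) applies to such a move.

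Let $\theta'$ be $\theta$ with its $i$th coordinate redrawn. Summing (5.14) along the grid gives
$$E\rho\{F_{z_i}(P_\theta)-F_{z_i}(P_{\theta'})\}\le4(q+1)Ew_{z_i}(P_\theta).$$
On the other hand, $E|\theta_i-\theta_i'|\ge\eta/3$, so
$$E\rho\{\log(1+\theta_i)-\log(1+\theta_i')\}\ge2/9 .$$
Since $\log P(x)=F_x(P)-G_x(P)$, the triangle inequality yields
$$\frac29\le4(q+1)Ew_{z_i}(P_\theta)+2E\rho\{G_{z_i}(P_\theta)-G^\circ_{z_i}\}.$$
Average over $i$, and use $P_\theta(z_i)\ge1/(2M)$ together with (5.12) and (5.15). As $\eta a=\epsilon$,
$$\frac29\le C(q+1)a+\frac C{\log n}\le C\epsilon\sqrt{n/M}+Ca+\frac C{\log n}.$$
The last two terms tend to zero uniformly in $\alpha$. This proves (5.10) and the theorem. ∎

## References

Broder, A. Z. (1997). On the resemblance and containment of documents. In *Compression and Complexity of Sequences*, 21-29. IEEE.

Chung, Y. and Lindsay, B. G. (2011). A likelihood-tuned density estimator via a nonparametric mixture model. In *Nonparametric Statistics and Mixture Models*, 69-89. World Scientific.

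Fan, J. (1992). Design-adaptive nonparametric regression. *Journal of the American Statistical Association*, 87, 998-1004.

Fan, J. and Gijbels, I. (1996). *Local Polynomial Modelling and Its Applications*. Chapman and Hall, London.

Goldberg, P. W. (2006). Some discriminant-based PAC algorithms. *Journal of Machine Learning Research*, 7, 283-306.

Hall, P. and Presnell, B. (1999). Intentionally biased bootstrap methods. *Journal of the Royal Statistical Society, Ser. B*, 61, 143-158.

Holzmann, H. and Meister, A. (2026). Local polynomial density ratio estimation. arXiv:2609.38412.

Impagliazzo, R., Lei, R., Pitassi, T., and Sorrell, J. (2022). Reproducibility in learning. In *Proceedings of the 54th ACM Symposium on Theory of Computing*.

Jeon, Y. and Lin, Y. (2006). An effective method for high-dimensional log-density ANOVA estimation, with application to nonparametric graphical model building. *Statistica Sinica*, 16, 353-374.

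Kpotufe, S. (2017). Lipschitz density-ratios, structured data, and data-driven tuning. In *Proceedings of the 20th International Conference on Artificial Intelligence and Statistics*.

Lin, Z., Ding, P., and Han, F. (2023). Estimation based on nearest neighbor matching: from density ratio to average treatment effect. *Econometrica*, 91, 2187-2217.

Long, P. M., Servedio, R. A., and Simon, H. U. (2007). Discriminative learning can succeed where generative learning fails. *Information Processing Letters*, 103, 131-135.

Nguyen, X., Wainwright, M. J., and Jordan, M. I. (2010). Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Transactions on Information Theory*, 56, 5847-5861.

Seifert, B. and Gasser, T. (1996). Finite-sample variance of local polynomials: analysis and solutions. *Journal of the American Statistical Association*, 91, 267-275.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10, 1040-1053.

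Sugiyama, M., Suzuki, T., and Kanamori, T. (2012). *Density Ratio Estimation in Machine Learning*. Cambridge University Press.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

Vapnik, V. N. (1998). *Statistical Learning Theory*. Wiley, New York.

Yao, W. (2012). A bias corrected nonparametric regression estimator. *Statistics & Probability Letters*, 82, 274-282.

Yoon, S., Park, F. C., Yun, G., Kim, I., and Noh, Y.-K. (2023). Variational weighting for kernel density ratios. *Advances in Neural Information Processing Systems*, 36.
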